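# The price of averaging in PAC-Bayesian AUC scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for AUC scoring concern a score drawn at random from a pseudo-posterior, whereas the natural output of an algorithm is the mean of that distribution. We determine how much of these bounds survives averaging, under the assumptions of Ridgway, Alquier, Chopin and Liang (2014). If the bound for a random draw is $r$, the excess risk of the mean is at most of order $\min(dr,r^{1/3})$, and both terms are attained with noiseless labels. With a Gaussian prior, averaging costs a factor equal to the dimension $d$. With any prior that yields the sparse rate $\log n/n$, the worst-case rate of the mean is exactly $(\log n/n)^{1/3}$ in high dimension, already for scores with two non-zero coefficients. For the spike and slab prior, we construct an example in which the mean has risk at least $n^{-1/3}/17$ at all temperatures simultaneously, so that cross-validation cannot help.

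## 1 Introduction

A linear score ranks data-points according to $\langle\theta,x\rangle$, and its AUC risk is the probability that it puts two points with different labels in the wrong order. Ridgway et al. (2014), henceforth RACL, estimate $\theta$ through a Gibbs posterior based on the empirical version of this risk. Under a margin assumption, a random draw from this distribution achieves the rate $d\log n/n$ for a Gaussian prior, and $\|\theta\|_0\log(nd)/n$ for a spike and slab prior.

An obvious improvement would be to remove the randomisation, by proving the same bounds for the posterior mean. The Expectation-Propagation (EP) algorithm of RACL returns an approximation of this mean. Guedj and Robbiano (2018), who also prove bounds for a random draw, propose the mean as a more stable estimator. In classification it is known as the Bayes point (Herbrich et al., 2001).

For a convex loss, Jensen's inequality would settle the matter. For 0–1 losses, the mean is known to lose at most a factor $2$ if the posterior is symmetric (Langford and Shawe-Taylor, 2002), and a factor $e$ if it is log-concave (Gilad-Bachrach et al., 2004; Bernstein et al., 2021). Other results require a large margin (Biggs and Guedj, 2022) or a smooth loss (Lemire Paquin et al., 2026). None of these conditions holds in general for the AUC Gibbs posterior, and we know of no earlier rate, upper or lower, for its mean.

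We show that this improvement is impossible, and we find what replaces it. In the table, $\gamma$ is the inverse temperature, and the last column is the exact worst-case order.

| Prior | $\gamma$ | Bound for a draw | Risk of the mean |
|---|---|---|---|
| Gaussian, $d\le\gamma^{1/20}$ | $\asymp n$ | $d\log n/n$ | $d^2\log n/n$ |
| Gaussian, $d\le\gamma^{1/20}$ | $\asymp\sqrt{dn\log n}$ | $\sqrt{d\log n/n}$ | $d\sqrt{d\log n/n}$ |
| Any sparsity prior, two active features, $d\ge n^{2/3}$ | $\asymp n$ | $\log n/n$ | $(\log n/n)^{1/3}$ |

In the last line, the mean is worse even than the usual slow rate $n^{-1/2}$.

The mechanism is as follows. Suppose that a rare sub-population may be ranked correctly with the help of any one of $K$ features, and that each feature has its own outliers, which cost $r$. A draw uses one feature and pays $r$. The mean uses all of them and pays $Kr$. The density assumption of RACL turns out to permit $K^{3/2}r\lesssim1$ and no more, which explains the cube root.

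## 2 Theoretical bounds for the posterior mean

### 2.1 Notations

We observe $n$ independent copies $\mathcal D=(X_i,Y_i)_{i\le n}$ of $(X,Y)\sim P$, with values in $\mathbb R^d\times\{-1,1\}$. Coordinates are numbered from $0$ to $d-1$, and $(e_j)$ is the canonical basis. With $(X',Y')$ another copy, let
$$R(\theta)=\mathbb P\{\langle\theta,X-X'\rangle(Y-Y')<0\},\qquad R_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1\{\langle\theta,X_i-X_j\rangle(Y_i-Y_j)<0\}.$$
Let $\bar R$ and $\bar R_n$ be the same quantities for the score $\sigma(x)=\mathbb E(Y|X=x)$. The excess risk is $L(\theta)=R(\theta)-\bar R$. For $\theta=0$ we count ties as errors in $L$; see (1) in the appendix.

A prior $\Pi$ is a probability measure on $\mathbb R^d\setminus\{0\}$ with a finite first moment. We write $\tilde\Pi(\mathrm d\theta)\propto\|\theta\|\Pi(\mathrm d\theta)$ for its size-biased version. The Gibbs posterior and its mean are
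$$\Pi_\gamma(\mathrm d\theta|\mathcal D)\propto w(\theta)\Pi(\mathrm d\theta),\qquad w=e^{-\gamma R_n},\qquad\bar\theta_\gamma=\int\theta\,\Pi_\gamma(\mathrm d\theta|\mathcal D).$$

### 2.2 Assumptions and general results

We use the two assumptions of RACL.

**Definition 2.1.** **Dens**$(c)$, $c\ge1$, holds if, for all unit vectors $\theta,\theta'$,
$$\mathbb P\{\langle\theta,X-X'\rangle\ge0\ge\langle\theta',X-X'\rangle\}\le c\|\theta-\theta'\|.$$

**Definition 2.2.** Let $v(\theta)$ be the variance of
$$\mathbf 1\{\langle\theta,X-X'\rangle(Y-Y')<0\}-\mathbf 1\{[\sigma(X)-\sigma(X')](Y-Y')<0\}.$$
**MA**$(1,C)$, $C\ge1$, holds if $v(\theta)\le CL(\theta)$ for all $\theta\neq0$.

We call $P$ *noiseless* if $Y$ is a function of $X$. Then $\bar R=0$ and **MA**$(1,1)$ holds. All our lower bounds use noiseless distributions.

Our first result involves neither the data nor the form of the posterior.

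**Lemma 2.1.** *Assume **Dens**$(c)$, and let $\rho$ be a probability measure on the unit sphere, with mean $m$.*

1. *$L(m)\le70\,\big(c^2\int L\,\mathrm d\rho\big)^{1/3}$.*
2. *If $\rho\{L>u\}\le\epsilon\le1/2$, then $L(m)\le(d+1)(u+8c\epsilon)$.*

For a unit vector $\theta^*$, define
$$B(\theta^*)=\Big\{\theta:\Big\|\frac{\theta}{\|\theta\|}-\theta^*\Big\|\le\frac1{c\gamma}\Big\},\qquad\mathcal K(\theta^*)=-\log\min\{\Pi(B(\theta^*)),\tilde\Pi(B(\theta^*))\}.$$

**Theorem 2.2.** *Assume **Dens**$(c)$ and $1\le\gamma\le(n-1)/8$. Set $h=0$ if **MA**$(1,C)$ holds and $\gamma\le(n-1)/(8C)$, and $h=2\gamma/(n-1)$ otherwise. Fix a unit vector $\theta^*$ and $\varepsilon\in(0,1)$, and let*
$$r=2L(\theta^*)+3h+\frac{2\mathcal K(\theta^*)+6\log(4/\varepsilon)}\gamma .$$
*With probability at least $1-2\varepsilon$, we have $\int L\,\mathrm d\Pi_\gamma(\cdot|\mathcal D)\le r$ and*
$$L(\bar\theta_\gamma)\le\min\Big\{70(c^2r)^{1/3},\ (d+1)\Big(r+\frac{2\log(8c\gamma)}\gamma\Big)\Big\}.$$

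The bound for a random draw is that of RACL, in a slightly different form. The bound for the mean is new, and the rest of this section shows that it is sharp. Lower bounds are stated for large $\gamma$ (large $n$ in Theorem 2.5), and convergence is uniform over the other quantities allowed in each statement. All proofs are in the appendix.

### 2.3 Independent Gaussian prior

Take $\Pi=N(0,\vartheta I_d)$. The direction of $\theta$ is uniform under both $\Pi$ and $\tilde\Pi$, so $\mathcal K(\theta^*)\le d\log(3c\gamma)$. Suppose that $L(\theta^*)=0$, $h=0$ and $c$ is fixed. Theorem 2.2 then gives $O(d\log\gamma/\gamma)$ for a draw, and $O(d^2\log\gamma/\gamma)$ for the mean.

**Theorem 2.3.** *Let $\gamma\le(n-1)/8$ and $3\le d\le\gamma^{1/20}$. There is a noiseless $P$ that satisfies **Dens**$(36)$ and admits a linear score of zero risk, such that for any $\vartheta>0$, with probability tending to one as $\gamma\to\infty$,*
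$$L(\bar\theta_\gamma)\ge\frac{d^2\log\gamma}{200\,\gamma}.$$

Taking the temperatures of Theorems 2.3 and 2.4 of RACL gives the first two lines of the table.

### 2.4 Spike and slab and other sparsity priors

Under the spike and slab prior, the coordinates are independent with law $pN(0,v_1)+(1-p)N(0,v_0)$, where $p=1-e^{-1/d}$. If $v_0/v_1\le1/(32c^2\gamma^2d)$, then
$$\mathcal K(\theta^*)=O\{\|\theta^*\|_0\log(2c\gamma d)\};$$
see Appendix A.2. It is this property that produces the sparse rate. The next theorem shows that every prior with this property has a poor mean. No symmetry or independence is assumed.

**Theorem 2.4.** *Fix $a\in(0,1/2)$ and $A\ge1$. There are constants $c_0(a)$ and $b(A)>0$ with the following property. Let $\gamma\le(n-1)/8$, $d\ge\gamma^a$ and $c_0\le c\le\gamma^{1/2-a}$. Let $\Pi$ be any prior such that $\mathcal K(\theta^*)\le A\log\gamma$ for all unit vectors with $\|\theta^*\|_0=2$. Then there is a noiseless $P$ satisfying **Dens**$(c)$ such that*
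$$\inf_{\|\theta\|_0=2}L(\theta)\le(2A+6)\frac{\log\gamma}\gamma$$
*and, with probability tending to one as $\gamma\to\infty$,*
$$L(\bar\theta_\gamma)\ge b\min\Big\{\frac{d\log\gamma}\gamma,\ \Big(\frac{c^2\log\gamma}\gamma\Big)^{1/3}\Big\}.$$

For such distributions, Theorem 2.2 with $\varepsilon=1/\gamma$ gives $r=O(\log\gamma/\gamma)$ and a matching upper bound for the mean. The dependence on $\gamma$, $d$ and $c$ is therefore exact, logarithms included.

The constant $c$ affects the two estimators very differently. For the spike and slab prior with $d=n$, $\gamma\asymp n$ and $c=\gamma^{1/2-a}$, a draw still has risk $O(\log n/n)$. The risk of the mean exceeds $n^{-2a/3}$ up to a constant, where $a$ is arbitrarily small.

In Theorem 2.4, $P$ depends on $\gamma$, and the best sparse score is not quite perfect. For the spike and slab prior we can remove both restrictions, at the cost of the logarithm.

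**Theorem 2.5.** *Let $d=n$, and take the spike and slab prior with $0<v_0/v_1\le1/(2nd\log d)$. There are an absolute constant $c$ and a noiseless $P$ satisfying **Dens**$(c)$, for which a score with two non-zero coefficients has zero risk, such that, with probability tending to one as $n\to\infty$,*
$$\inf_{\gamma>0}L(\bar\theta_\gamma)\ge\frac{n^{-1/3}}{17}.$$

For $v_1=1$, this covers the whole range of $v_0$ stated in Theorem 2.5 of RACL. Our upper bound for a draw uses the smaller values of $v_0$ given above. A restriction of that kind also appears in their proof.

## 3 Consequences for practical implementation

### 3.1 Choice of hyper-parameters

RACL select $\gamma$ by cross-validation. Since the infimum in Theorem 2.5 is inside the probability, the theorem applies to any data-driven choice of $\gamma$, and even to an oracle that knows $P$. For the Gaussian prior, tuning $\vartheta$ has no effect, because $R_n$ depends only on the direction of $\theta$.

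### 3.2 Sequential Monte Carlo and Expectation-Propagation

Our lower bounds concern the exact mean, so they are not reduced by running a sampler for longer. One exact draw is better, in our examples, than the average of infinitely many.

They also extend to Gaussian approximations. If $q$ is symmetric about $m$, each half-space $\{\theta:\langle\theta,z\rangle\le0\}$ that contains $m$ has $q$-probability at least $1/2$. By (1), this gives the familiar inequality $L(m)\le2\int L\,\mathrm dq$, and hence:

**Corollary 3.1.** *The lower bounds of Theorems 2.3–2.5, divided by two, hold for $\int L\,\mathrm dq$, where $q$ is any Gaussian distribution with mean $\bar\theta_\gamma$.*

Exact moment matching, which EP is designed to approximate (Minka, 2001), is thus incompatible with the bounds of RACL. We make no claim about EP fixed points themselves, which match moments only site by site. In the other direction, Alquier et al. (2016) give conditions under which Gaussian variational approximations keep the rate of the Gibbs posterior. By the same inequality, their means then keep it too.

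## 4 Conclusion

The PAC-Bayesian bounds for AUC scoring do not extend to the posterior mean. Averaging turns a bound $r$ into $\min\{dr,(c^2r)^{1/3}\}$, and in the sparse case no prior with the usual small-ball property avoids this loss. We have not determined the exact rate when the sparsity grows with $n$, nor for the Gaussian prior when $d>\gamma^{1/20}$.

## A Upper bounds

### A.1 Proof of Lemma 2.1

Let $Q$ be the law of $X-X'$. Under **Dens**$(c)$, hyperplanes through the origin are $Q$-null. Write $\eta=\mathbb P(Y=1|X)$ and $\eta'=\mathbb P(Y'=1|X')$. Exchanging the two observations, as in Clémençon et al. (2008), gives
$$L(\theta)=\mathbb E[\omega\,\mathbf 1\{\langle\theta,X-X'\rangle\le0\}],\qquad\omega=2(\eta-\eta')_++2\eta(1-\eta)\mathbf 1\{\eta=\eta'\}.$$
Thus, for a measure $\mu\le2Q$ of total mass at most one,
$$L(\theta)=\mu\{z:\langle\theta,z\rangle\le0\}.\tag{1}$$
We take this as the definition of $L(0)$. For a unit vector $\theta$ and any $\theta'\neq0$, we have $\|\theta'/\|\theta'\|-\theta\|\le2\|\theta'-\theta\|$. Hence
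$$L(\theta')\le L(\theta)+4c\|\theta'-\theta\|,\tag{2}$$
which also holds for $\theta'=0$. If $\|\theta'\|=1$, the constant $4c$ may be replaced by $2c$.

**Part 1.** Let $\Sigma=\int\theta\theta^T\mathrm d\rho$, which has trace one, and let $s(z)=(z^T\Sigma z)^{1/2}$. We perturb $\theta$ by Gaussian noise, as in PAC-Bayesian margin bounds, but with covariance $\Sigma$. Let $G\sim N(0,\Sigma)$, fix a unit vector $\theta$, and let $t>0$. If $0<\langle\theta,z\rangle\le ts(z)$, then $\langle\theta+tG,z\rangle\le0$ with probability greater than $1/7$. Applying **Dens**$(c)$ to $\theta$ and the direction of $\theta+tG$ gives
$$Q\{z:0<\langle\theta,z\rangle\le ts(z)\}\le7\cdot2ct\,\mathbb E\|G\|\le14ct.\tag{3}$$

Let $p(z)=\rho\{\theta:\langle\theta,z\rangle\le0\}$, so that $\int p\,\mathrm d\mu=\int L\,\mathrm d\rho=:r$. For $t\le1/2$, let
$$Z=\{z:\langle m,z\rangle\le0,\ p(z)\le t^2\}.$$
For $z\in Z$, we have $s(z)>0$ and, by Cauchy–Schwarz,
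$$\int\langle\theta,z\rangle_+\,\mathrm d\rho\le\int\langle\theta,z\rangle_-\,\mathrm d\rho\le ts(z).$$
Markov's inequality yields $\rho\{\theta:0<\langle\theta,z\rangle\le4ts(z)\}\ge1-\frac14-\frac14=\frac12$. By Fubini and (3), $Q(Z)\le112ct$. Therefore
$$L(m)\le\mu\{p>t^2\}+\mu(Z)\le r/t^2+224ct.$$
Take $t=(r/(112c))^{1/3}$, or let $t\downarrow0$ if $r=0$.

**Part 2.** A positive multiple of $m$ equals $m'+y$, where $m'$ is the mean of $\rho$ conditioned on $\{L\le u\}$, and $\|y\|\le2\epsilon$. By Carathéodory's theorem, $m'=\sum_{i=0}^d\lambda_i\theta^i$ is a convex combination of unit vectors with $L(\theta^i)\le u$. We may assume $\lambda_0\ge1/(d+1)$.

Replace $\theta^0$ by $\theta^0+y/\lambda_0$. By (2), its excess risk is at most $u+8c\epsilon(d+1)$. If $\langle m,z\rangle\le0$, one of the $d+1$ resulting vectors has a non-positive inner product with $z$. A union bound in (1) concludes. $\square$

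### A.2 Proof of Theorem 2.2

Let $L_n=R_n-\bar R_n$. Proposition A.1 of RACL, a Bernstein inequality for U-statistics, states that for $0<\gamma<(n-1)/4$,
$$\mathbb Ee^{\gamma|L_n(\theta)-L(\theta)|}\le2\exp\Big\{\frac{\gamma^2v(\theta)}{n-1-4\gamma}\Big\}.$$
Since $v\le1$ in all cases, the right-hand side is at most $2e^{\gamma(L(\theta)/4+h)}$ under our assumptions. In particular, for noiseless $P$ and $\gamma\le(n-1)/8$,
$$\mathbb Ew(\theta)\le2e^{-3\gamma L(\theta)/4}.\tag{4}$$

We argue as in Catoni (2007). Let $\Pi'$ be $\Pi$ or $\tilde\Pi$, and let $\Pi'_B$ be $\Pi'$ conditioned on $B=B(\theta^*)$. On $B$, $L\le L(\theta^*)+2/\gamma$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\int e^{-\gamma L_n+3\gamma L/4}\,\mathrm d\Pi'\le\frac4\varepsilon e^{\gamma h},\qquad\int e^{\gamma L_n}\,\mathrm d\Pi'_B\le\frac4\varepsilon e^{\gamma h+5(\gamma L(\theta^*)+2)/4}.$$
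By Jensen's inequality, $\int e^{-\gamma L_n}\mathrm d\Pi'\ge\Pi'(B)/\int e^{\gamma L_n}\mathrm d\Pi'_B$. Hence the Gibbs posterior $\rho'$ based on $\Pi'$ satisfies $\int e^{3\gamma L/4}\mathrm d\rho'\le e^{3\gamma r/4}$. It follows that
$$\int L\,\mathrm d\rho'\le r,\qquad\rho'\{L>r+x\}\le e^{-3\gamma x/4}.$$
The case $\Pi'=\Pi$ is the first claim. For $\Pi'=\tilde\Pi$, let $\rho$ be the law of $\theta/\|\theta\|$ under $\rho'$. Its mean is a positive multiple of $\bar\theta_\gamma$. Apply Lemma 2.1, with $\epsilon=1/(8c\gamma)$ and $u=r+\frac4{3\gamma}\log(8c\gamma)$ in its second part. $\square$

**Prior mass for the spike and slab prior.** Rescale so that $v_1=1$, and let $\delta=1/(c\gamma)$ and $s=\|\theta^*\|_0$. Consider the event that:

- the slab coordinates are exactly the support of $\theta^*$;
- each of them is within $\delta/(4\sqrt s)$ of the corresponding coordinate of $\theta^*$;
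- the remaining coordinates have Euclidean norm at most $\delta/4$.

If $v_0\le\delta^2/(32d)$, this event has probability at least $(2e)^{-1}\{p\delta/(12\sqrt s)\}^s$. It implies $\theta\in B(\theta^*)$ and $\|\theta\|\ge1/2$. Since $\int\|\theta\|\,\mathrm d\Pi\le2$, the bound on $\mathcal K$ in Section 2.4 follows.

## B Lower bounds

### B.1 A family of noiseless distributions

Let $W,W'$ be independent vectors whose coordinates are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Their law is symmetric and log-concave.

Choose $\tau>0$, a vector $f$ with $f_0\ge4$, and vectors $m_j$ with $2\tau<\|m_j\|_\infty\le1$ and $\|m_j\|\le2$. Choose masses $\alpha_j$ and $\beta$ with $\alpha:=\sum_j\alpha_j\le\beta\le1/4$. Let $P$ be the following mixture.

| Type | $X$ | $Y$ | Probability |
|---|---|---|---|
| outer positive | $f+W$ | $+1$ | $1/2-\alpha$ |
| outer negative | $-f+W$ | $-1$ | $1/2-\beta$ |
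| anchor | $\tau W$ | $-1$ | $\beta$ |
| type $j$ | $m_j+\tau W$ | $+1$ | $\alpha_j$ |

Anchors and points of type $j$ are called *inner*. The two classes have probability $1/2$ each and disjoint supports, so $P$ is noiseless. Let $R^{\rm out}$ be the part of the risk due to pairs that contain an outer point. Then
$$L(\theta)=2\beta\sum_j\alpha_jq_j(\theta)+R^{\rm out}(\theta),\qquad q_j(\theta)=\mathbb P\{\langle\theta,m_j+\tau(W-W')\rangle\le0\}.\tag{5}$$
We say that $\theta$ *violates* constraint $j$ if $\langle\theta,m_j\rangle\le0$. By symmetry, this implies $q_j(\theta)\ge1/2$.

**Proposition B.1.** *For any unit vector $\theta$ and $y\ge0$, $\mathbb P\{|\langle\theta,W-W'\rangle|\le y\}\le\pi y$. Moreover, $P$ satisfies **Dens**$(c_P)$ with*
$$c_P=3+4\|f\|+\frac{8\beta}\tau\sup_{\|u\|=1}\sum_j\alpha_j|\langle u,m_j\rangle|.$$

*Proof.* The Fisher information matrix of $W$, for a location parameter, is $\pi^2I$. Let $Z=z+sW$, let $u,v$ be orthonormal, and let $g\ge0$ be a Lipschitz function of $\langle u,Z\rangle$. Truncate $\langle v,Z\rangle$ to $[-g,g]$. The derivative of the result in the direction $v$ is $\mathbf 1\{|\langle v,Z\rangle|\le g\}$ almost everywhere. Integration by parts and Cauchy–Schwarz give
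$$\mathbb P\{|\langle v,Z\rangle|\le g\}\le\frac\pi s(\mathbb Eg^2)^{1/2}.\tag{6}$$
The first claim is the case of constant $g$.

For the second, we may assume $0<\|\theta-\theta'\|\le1$. Write $\theta,\theta'=v\cos\phi\pm u\sin\phi$, so that $\pi\tan\phi\le2\|\theta-\theta'\|$. With $Z=X-X'$, the event in **Dens** implies $|\langle v,Z\rangle|\le\tan\phi\,|\langle u,Z\rangle|$.

Condition on the two types, with centres $m,m'$, and let $s$ be the larger of their noise scales. Apply (6) conditionally on the noise of the other point, and then use Jensen's inequality. The probability is at most
$$2\|\theta-\theta'\|\,\{|\langle u,m-m'\rangle|/s+\sqrt2\}.$$
If one point is outer, then $s=1$ and $\|m-m'\|\le2\|f\|$. Averaged over the types, inner pairs contribute at most $2(\alpha+\beta)\tau^{-1}\sum_j\alpha_j|\langle u,m_j\rangle|$ to the first term in braces. $\square$

For Theorems 2.3 and 2.4, we specify the masses through *energies* $E_j>0$. With $H=\sum_jE_j$, set
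$$\alpha=\beta=\sqrt{H/(2\gamma)},\qquad\alpha_j=\alpha E_j/H,\qquad V(\theta)=\sum_jE_jq_j(\theta).$$
Then
$$\gamma L=V+\gamma R^{\rm out},\qquad c_P=3+4\|f\|+\frac4{\gamma\tau}\sup_{\|u\|=1}\sum_jE_j|\langle u,m_j\rangle|.\tag{7}$$

An inner pair requires two rare points. Each of these is observed many times, even when the pair itself has probability of order $1/n$. As a result, the random weight $w$ is close to the deterministic weight $e^{-V}$.

**Proposition B.2.** *Let $1\le\gamma\le(n-1)/8$, $H\ge1$ and $\alpha\le1/4$. Let $\mathcal C$ be a set of non-zero vectors on which $V\le\ell$ and $\gamma R^{\rm out}\le1/\gamma$, where $\ell\ge1$. Assume that $\psi:=\sqrt{\alpha\ell}+\ell\gamma^{-1/5}\le1$. There is an event $\Omega$, of probability at least $1-2\gamma^{-1/10}$, such that*
$$\mathbb E\big[\mathbf 1_\Omega|w(\theta)-e^{-V(\theta)}|\big]=O(\psi)\,e^{-V(\theta)}\quad\text{for all }\theta\in\mathcal C,$$
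*with an absolute implied constant.*

*Proof.* Let $N_+$ and $N_-$ count the inner positive points and the anchors. Let $\Omega$ be the event that $|N_\pm/(n\alpha)-1|\le\gamma^{-1/5}$ for both signs. Since $n\alpha\ge\sqrt\gamma$, Chebyshev's inequality gives its probability.

Condition on which observations are inner positive, anchors or outer, in a configuration belonging to $\Omega$. Let $V_n$ be the contribution of inner pairs to $\gamma R_n(\theta)$. Its conditional mean is
$$\hat V=\frac{N_+N_-}{n(n-1)\alpha^2}V=V+O(\ell\gamma^{-1/5}).$$
The pairs that contain a given point contribute at most $4\gamma\alpha/(n-1)\le\alpha/2$ to $V_n$.

For a variable $\xi\in[0,\alpha/2]$ and $\lambda\in[0,2]$, we have $\mathbb Ee^{-\lambda\xi}\le e^{-\lambda(1-\alpha/2)\mathbb E\xi}$. Apply this first to the positive points given the anchors, and then to the anchors. This gives
$$\mathbb Ee^{-2V_n}\le e^{-2(1-\alpha/2)^2\hat V}\le e^{-2(1-\alpha)\hat V}.$$
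Since $\mathbb Ee^{\hat V-V_n}\ge1$, we deduce
$$\mathbb E(e^{\hat V-V_n}-1)^2\le e^{2\alpha\hat V}-1=O(\alpha\ell).$$
Therefore $\mathbb E|e^{V-V_n}-1|=O(\psi)$. Finally,
$$|w-e^{-V}|\le|e^{-V_n}-e^{-V}|+e^{-V}(\gamma R_n-V_n),$$
and the unconditional mean of $\gamma R_n-V_n\ge0$ is $\gamma R^{\rm out}\le\psi$. $\square$

### B.2 Proof of Theorem 2.3 (Independent Gaussian prior)

By scale invariance, take $\vartheta=1$. Let
$$N=d-1,\quad K=\lfloor N/2\rfloor,\quad\epsilon=\gamma^{-1/2},\quad E=\tfrac N8\log(1/\epsilon),\quad S=\theta_1+\dots+\theta_K.$$
Consider the following linear forms in $\theta$:

- *soft* forms, with energy $E$: $\epsilon\theta_0-\theta_k$ for $1\le k\le K$;
- *hard* forms, with energy $32E$: $\theta_k$ for $1\le k\le K$, $S\pm\theta_j$ for $j>K$, and $\theta_0/d-S$.

The $m_j$ are their coefficient vectors divided by $\sqrt d$. Take $\tau=\epsilon/(20\sqrt d)$ and $f=8e_0$. There are at most $2d$ hard forms, so $H\le5d^2\log\gamma$. For large $\gamma$, we have $\alpha\le1/4$ and, by (7), $c_P\le35+80H\sqrt{d/\gamma}\le36$.

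Let $\mathcal C$ be the cone on which all hard forms are positive. On $\mathcal C$ we have $|\theta_j|<\theta_0/d$ for $j\ge1$, so $\|\theta\|_1\le2\theta_0$. Outer scores then have the correct sign and modulus at least $6\theta_0$, while inner scores have modulus at most $3\theta_0$. Thus $R^{\rm out}=0$ on $\mathcal C$.

On $\mathcal C$, we also have $q_j=0$ whenever form $j$ is at least $\epsilon\theta_0/4$. In particular, $e_0+\frac\epsilon2(e_1+\dots+e_K)$ has zero risk.

**The deterministic mean.** Let $t=\int_{\mathcal C}\theta e^{-V}\mathrm d\Pi$ and $x=(\theta_1,\dots,\theta_N)/\theta_0$. Under the measure $\theta_0\mathbf 1\{\theta_0>0\}\Pi(\mathrm d\theta)$, the vector $x$ has density
$$\kappa_d(1+\|x\|^2)^{-(d+1)/2},\qquad\kappa_d\ge(2\pi)^{-d/2}.$$
On $\mathcal C$ we have $\|x\|^2\le1/d$, so this density lies in $[\kappa_d/e,\kappa_d]$. Consider the box
$$x_1\in\Big[\frac1{4d},\frac1{2d}\Big],\qquad x_k\in\Big[\frac\epsilon4,\frac\epsilon2\Big]\ (2\le k\le K),\qquad|x_j|\le\frac1{8d}\ (j>K).$$
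Its volume is at least $(4d)^{-N}\epsilon^{N/2}$. On it, every form except the first soft one is at least $\epsilon\theta_0/4$, so $V\le E$. Since $d\epsilon^{1/8}\to0$,
$$t_0\ge e^{-1}\kappa_d(4d)^{-N}\epsilon^{5N/8}\ge\epsilon^{3N/4}.$$
The part of $\mathcal C$ where $S\le\epsilon^{3/4}\theta_0$ contributes at most $\kappa_d(2\epsilon^{3/4})^N$ to $t_0$. This is a fraction at most $e(8d\epsilon^{1/8})^N\le1/2$ of $t_0$. Hence $\sum_{k=1}^Kt_k\ge\epsilon^{3/4}t_0/2$. By symmetry in $\theta_1,\dots,\theta_K$,
$$t_k\ge\epsilon^{3/4}t_0/d\ge4\epsilon t_0\qquad(1\le k\le K).$$

**The posterior mean.** Let $T=\int\theta w\,\mathrm d\Pi$, a positive multiple of $\bar\theta_\gamma$. Off $\mathcal C$ we have $V\ge16E$, so (4) gives $\mathbb Ew\le2\epsilon^{3N/2}$. On $\mathcal C$, Proposition B.2 applies with $\ell=H$ and $\psi=O(\gamma^{-1/10}\log\gamma)$.

For $0\le k\le K$, the coordinate $\theta_k$ is positive on $\mathcal C$, and $t_k\ge\epsilon^{5N/4}$. Therefore
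$$\mathbb E[\mathbf 1_\Omega|T_k-t_k|]\le O(\psi)t_k+2\epsilon^{3N/2}=o(1/d)\,t_k.$$
With probability tending to one, $|T_k-t_k|\le t_k/2$ for all these $k$. Then $T_k\ge\epsilon T_0$ for $1\le k\le K$, so $T$ violates every soft constraint. Since $K\ge d/4$ and $N\ge2d/3$,
$$L(T)\ge\frac{KE}{2\gamma}\ge\frac{d^2\log\gamma}{192\gamma}.\qquad\square$$

### B.3 Proof of Theorem 2.4 (Arbitrary sparsity prior)

Set $\lambda=\log\gamma$, $\Lambda=(2A+6)\lambda$, $\ell_0=4A+10$ and $J=3/a$. Let
$$f=(20J+130)e_0,\quad c_0=6+8\|f\|,\quad K=\min\Big\{d-1,\Big\lfloor\Big(\frac{c\gamma}{960\Lambda}\Big)^{2/3}\Big\rfloor\Big\},\quad\tau=\frac1{40K}.$$
For large $\gamma$, $\gamma^a/2\le K\le\gamma^{1-2a/3}$. We use the constraints
$$m_{\rm sign}=\frac{e_0}{4K},\qquad m_{\rm sum}=\frac{e_1+\dots+e_K-e_0}K,\qquad m_k=\frac{e_0}{4K}-e_k\quad(1\le k\le K).$$
The first two have energy $K\Lambda$. The energies $E_1,\dots,E_K\in[\lambda,\Lambda]$ will be chosen in Step 2. Whatever they are, $\alpha^2=O(\gamma^{-2a/3}\log\gamma)$. Also $\sum_jE_j|\langle u,m_j\rangle|\le3\Lambda\sqrt K$ for unit $u$, so (7) gives
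$$c_P\le c_0/2+480\Lambda K^{3/2}/\gamma\le c.$$

Consider $\theta^{(k)}=e_0+2e_k$. It ranks correctly all pairs that contain an outer point. For $j\ne k$, we have $\langle\theta^{(k)},m_j\rangle\ge1/(4K)>6\tau$, so $q_j=0$. Thus $\gamma L(\theta^{(k)})\le E_k\le\Lambda$, which proves the first assertion of the theorem.

Let $\nu$ be the law of $\theta/\|\theta\|$ under $\tilde\Pi$, and let $B_k$ be the set of unit vectors in $B(\theta^{(k)}/\sqrt5)$. By assumption and by (2),
$$\nu(B_k)\ge\gamma^{-A},\qquad V\le E_k+2\ \text{ on }B_k.\tag{8}$$

**Step 1: the region that matters.** Define
$$\Phi=K(q_{\rm sign}+q_{\rm sum})+\sum_{k=1}^Kq_k,\qquad\mathcal C=\{\theta:\|\theta\|=1,\ \Phi(\theta)\le\ell_0\}.$$
These do not depend on the energies, and $\lambda\Phi\le V\le\Lambda\Phi$. Taking all $E_k=\Lambda$ in (8) shows that $B_k\subset\mathcal C$. We claim that, on $\mathcal C$,
$$\sum_{k=1}^K\theta_k>\theta_0\ge\frac1{64},\qquad\sum_{j=0}^K|\theta_j|=O(\theta_0),\qquad\gamma R^{\rm out}\le\frac1\gamma,\tag{9}$$
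where constants may depend on $a$ and $A$.

Let $D=\langle\theta,W-W'\rangle$. On $\mathcal C$, both $q_{\rm sum}$ and $q_{\rm sign}=\mathbb P(D\ge10\theta_0)$ are at most $\ell_0/K\le1/4$. The sum constraint is therefore not violated, and Proposition B.1 gives $10\pi\theta_0\ge1/2$. This proves the first claim.

At most $2\ell_0$ of the constraints $1,\dots,K$ are violated, so $\sum_{k=1}^K(\theta_k)_+\le\theta_0/4+2\ell_0$. The negative parts have a smaller sum, by the first claim. This proves the second.

For the third, $y\mapsto\log\{2\mathbb P(D\ge y)\}$ is concave and vanishes at $0$. Hence
$$\mathbb P\{|\langle\theta,W\rangle|\ge10J\theta_0\}\le4\mathbb P(D\ge10J\theta_0)\le2(2\ell_0/K)^J=O(\gamma^{-3}).$$
Outside this event, an outer score has the correct sign and modulus above $(10J+130)\theta_0$. An inner score has modulus below $2+10J\theta_0\le(10J+128)\theta_0$. Thus $R^{\rm out}=O(\gamma^{-3})$.

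**Step 2: choice of the energies.** We tune the energies so as to offset any preference of the prior between features. Let $t=\int_{\mathcal C}\theta e^{-V}\mathrm d\nu$. This is a continuous function of $(E_1,\dots,E_K)$, and $t_0>0$. By Brouwer's theorem, the map
$$(E_k)_k\longmapsto\Big(\text{projection on }[\lambda,\Lambda]\text{ of }\ E_k+\frac{t_k}{t_0}-\frac1{2K}\Big)_k$$
has a fixed point. We use these energies. Then $t_k<t_0/(2K)$ forces $E_k=\lambda$, and $t_k>t_0/(2K)$ forces $E_k=\Lambda$. We claim that
$$t_k\ge\frac{t_0}{2K}\qquad\text{for all }1\le k\le K.\tag{10}$$

Suppose this fails for some $k$. Then $E_k=\lambda$, so $t_0\ge\gamma^{-A-1}/(64e^2)$ by (8) and (9). Let $j\in\{1,\dots,K\}$ be such that $E_j=\Lambda$. Every $\theta$ satisfies either $\theta_j<\theta_0/(4K)$ or $V(\theta)\ge\Lambda/2$. Hence
$$t_j\le\frac{t_0}{4K}+\gamma^{-A-3}\le\frac{t_0}{2K}.$$
The same bound holds when $E_j<\Lambda$, by the fixed point property. Summing gives $\sum_{j=1}^Kt_j\le t_0/2$, which contradicts the first claim of (9).

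**Step 3: the posterior mean.** Let $T=\int\theta w\,\mathrm d\nu$, a positive multiple of $\bar\theta_\gamma$. Proposition B.2 applies on $\mathcal C$ with $\ell=\ell_0\Lambda$ and $\psi\to0$. Off $\mathcal C$, (4) gives $\mathbb Ew\le2\gamma^{-3\ell_0/4}$. By (9),
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{j=0}^K|T_j-t_j|\Big]\le O(\psi)t_0+2\sqrt{K+1}\,\gamma^{-3A-15/2}=o(t_0),$$
because $t_0\ge\gamma^{-3A-6}/(64e^2)$ by (8).

With probability tending to one, the sum is at most $t_0/20$. In that case, at least $K/2$ indices $k\ge1$ satisfy $|T_k-t_k|\le t_0/(10K)$. For these, (10) gives
$$T_k\ge0.4\,t_0/K>T_0/(4K),$$
so $T$ violates constraint $k$. Therefore $L(T)\ge K\lambda/(4\gamma)$, and the result follows from the definition of $K$. $\square$

### B.4 Proof of Theorem 2.5 (Spike and slab prior at all temperatures)

Rescale so that $v_1=1$, and take $n$ large. Let $\zeta$ be the set of slab coordinates. Write $\theta=g+\xi$, where $g$ is supported on $\zeta$ and $\xi$ on its complement. We have $1/(2n)\le p\le1/n$, $\sqrt{v_0}=o(1/n)$ and $\int|\theta_j|\,\mathrm d\Pi\le2p$.

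Let $K=\lfloor n^{2/3}\rfloor$ and $\iota=K+2$. Call $\xi$ *small* if $\|\xi\|_1\le1/2$ and $\|\xi\|_\infty\le(\log n)/n$. Given any $\zeta$, this has probability tending to one. Define, for $1\le k\le K+1$,
$$A_0=\{\zeta=\{0\},\ \theta_0\in[1,2],\ \xi\text{ small}\},$$
$$A_k=\{\zeta=\{0,k\},\ \theta_0\in[1,2],\ \theta_k\in[3,4],\ \xi\text{ small}\}.$$
There is an absolute constant $c_1\in(0,1)$ such that $\Pi(A_0)\ge c_1p$ and $\Pi(A_k)\ge c_1p^2$.

**The distribution.** Set $\kappa=c_1/4$, $\tau=\kappa/(20K)$, $\beta=1/4$ and $f=20(e_0+e_\iota)$. We use the constraints
$$m_{\rm sum}=\frac{e_1+\dots+e_{K+1}-e_0}K,\qquad m_{\rm twin}=\frac{e_0-2e_\iota}K,\qquad m_k=\frac{\kappa e_0}K-e_k\quad(1\le k\le K).$$
The first two have mass $K/n$, and the others have mass $1/n$. Thus $\alpha=3K/n$ and $\sum_j\alpha_j|\langle u,m_j\rangle|\le3\sqrt K/n$ for unit $u$. Proposition B.1 gives $c_P\le117+120/\kappa$.

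By (5), violating the sum or the twin constraint costs at least $K/(4n)$. Violating $K/4$ of the others costs at least $K/(16n)$, which exceeds $n^{-1/3}/17$. It therefore suffices to show that, with probability tending to one, $T=\int\theta w\,\mathrm d\Pi$ does one of these things for every $\gamma$.

A small $\xi$ changes an outer score by at most $1$, and an inner score by at most $\tau$. So on each of the sets $A_k$, a score differs from $\langle g,\text{centre}\rangle$ by at most seven times its noise scale. Since $\kappa/K=20\tau>14\tau$, we obtain the following.

- On $A_0$, only pairs formed by an anchor and a point of type "sum" can be misranked.
- On $A_k$, for $1\le k\le K$, only pairs formed by an anchor and a point of type $k$ can be misranked.
- No pair is misranked by $e_0+3e_{K+1}$, which is the required perfect score.

Call $k\le K$ *clean* if the sample contains no point of type $k$. The indicators of these events are negatively correlated, and their mean tends to $1/e$. The numbers of points of type "sum" and of anchors concentrate around $K$ and $n/4$. Hence, with probability tending to one, at least $K/3$ indices are clean and, for all $\gamma$,
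$$w=1\ \text{ on }A_k\text{ for clean }k,\qquad w\ge e^{-\gamma K/n}\ \text{ on }A_0.\tag{11}$$

**Case 1: $\gamma\le n^{1/4}$.** Let $R^\circ$ be the part of $R$ due to pairs whose positive member is outer. Then $0\le R-R^\circ\le\alpha$. Moreover, $R^\circ$ is non-increasing in $\theta_0$, and invariant under the exchange of $\theta_0$ and $\theta_\iota$. Put
$$U=\int\theta_0e^{-\gamma R^\circ}\mathrm d\Pi=\int\theta_\iota e^{-\gamma R^\circ}\mathrm d\Pi.$$
On $A_0$, we have $R^\circ=0$, and changing the sign of $\theta_0$ makes $R^\circ=1/2-\alpha\ge1/3$. Pairing each $\theta$ with its image under this sign change, and using monotonicity outside $A_0$, gives
$$U\ge c_1p(1-e^{-\gamma/3})\ge\frac{c_1p\gamma}{3+\gamma}.$$
For $j\in\{0,\iota\}$,
$$|T_j-U|\le\gamma\int|\theta_j|\,|R_n-R^\circ|\,\mathrm d\Pi.$$
The integral does not depend on $\gamma$. Since $\operatorname{Var}R_n(\theta)\le1/n$, its expectation is at most $2p(\alpha+n^{-1/2})=O(pn^{-1/3})$. Thus $T_0/U$ and $T_\iota/U$ tend to one in probability, uniformly in $\gamma\le n^{1/4}$, and $T$ violates the twin constraint.

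**Bounds for $\gamma\ge n^{1/4}$.** Let $G$ be the set where some $i\in\{0,\iota\}$ satisfies $i\in\zeta$ and $\theta_i>0$. Then $\Pi(G)\le p$.

Off $G$, we have $\langle\theta,f\rangle\le20(|\xi_0|+|\xi_\iota|)$. Since $\|\theta\|^2/v_0$ stochastically dominates a $\chi^2_n$ variable, this is at most $\|\theta\|/(4\pi)$, except on a set whose prior mass is exponentially small in $n$. When this bound holds, Proposition B.1 shows that an outer positive and an outer negative point are misranked with probability at least $1/4$. Then $L\ge1/32$.

Apply (4) at $\gamma=n^{1/4}$, Cauchy–Schwarz on the exceptional set, and Markov's inequality. Since $w$ is non-increasing in $\gamma$, with probability tending to one,
$$\int_{G^c}\|\theta\|\,w\,\mathrm d\Pi\le p^3\qquad\text{for all }\gamma\ge n^{1/4}.\tag{12}$$
Combining this with (11) and the independence of the coordinates gives
$$T_j\le3p^2\quad(1\le j\le K+1),\qquad T_0\ge c_1pe^{-\gamma K/n}-2p^2.\tag{13}$$
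For the second bound, we used that $\theta\in G$ and $\theta_0<0$ imply $\iota\in\zeta$ and $\theta_\iota>0$.

**Case 2: $n^{1/4}\le\gamma\le\gamma_1:=n^{1/3}(\log n)/6$.** Since $Kp\le n^{-1/3}$, (13) gives
$$T_0\ge c_1pn^{-1/6}-2p^2\ge3(K+1)p^2\ge\sum_{j=1}^{K+1}T_j.$$
Thus $T$ violates the sum constraint.

**Case 3: $\gamma\ge\gamma_1$.** We may assume that $T$ does not violate the sum constraint. Then $T_0\le4Kp^2$ by (13). For $1\le k\le K$, let
$$Z_k=\int_G(\theta_k)_-\,e^{-\gamma_1R_n}\,\mathrm d\Pi,\qquad I_k=\{1,\dots,K+1\}\setminus\{k\}.$$
To bound $\mathbb EZ_k$, split $G\cap\{\theta_k<0\}$ into three parts.

1. If $\theta$ violates the sum or the twin constraint, (4) gives $\mathbb Ee^{-\gamma_1R_n(\theta)}\le2e^{-3\gamma_1K/(16n)}=o(1)$. This part contributes $o(p^2)$.
2. The part where $\zeta$ meets $I_k$ contributes at most $p\cdot Kp\cdot2p=o(p^2)$.
3. In the remaining part, the index $i$ in the definition of $G$ satisfies $0<\theta_i\le\theta_0<\sum_{j\in I_k}|\xi_j|$. The event that some $i\in\{0,\iota\}\cap\zeta$ has $0<\theta_i<\sum_{j\in I_k}|\xi_j|$ is independent of $\theta_k$. Its prior mass is at most $2pK\sqrt{v_0}=o(p)$, so this part also contributes $o(p^2)$.

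Hence $\mathbb EZ_k=o(p^2)$, uniformly in $k$. With probability tending to one, $Z_k\le c_1p^2$ for all but $K/12$ indices. At least $K/4$ indices are then both clean and satisfy this bound. For each of them, and for all $\gamma\ge\gamma_1$, (11) and (12) give
$$T_k\ge3c_1p^2-c_1p^2-p^3\ge c_1p^2=4\kappa p^2\ge\kappa T_0/K.$$
Thus $T$ violates at least $K/4$ of the constraints $1,\dots,K$. $\square$
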